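# Dividing by the Batch Weight: The Exact Large-Batch Privacy of Weighted-Average DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cui, Cui and Yuan recently showed that dividing the noisy gradient sum of DP-SGD by the batch size makes the noise variance depend on the data. We ask what happens when records have unequal weights and the divisor is the total weight of the batch, such as its token count.

The noise level then reveals a blurred subset sum of the weights, and the fractional part of that sum can identify a record. We determine the worst-case trade-off function of adaptive multi-round training in the large-batch limit, for every ratio between the dimension $n$ and the squared expected batch size $m^2$. It is that of a subsampled product of a Gaussian shift and a half-turn of a Gaussian wrapped around a circle. A dataset with two weights in ratio $3:2$ attains it.

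The additional leakage is about $8e^{-2\pi^2m^2/n}$ when $n/m^2$ is small, and it grows exponentially in $n/m^2$ afterwards. Raising the noise multiplier does not reduce it. Once $n$ exceeds a constant times $m^2\log T$, an explicit test identifies every one of the $T$ rounds that used the target record. Randomizing the noise level by one part in $m$ makes the limiting additional leakage negligible in every dimension.

## 1 Introduction

Differentially Private Stochastic Gradient Descent (DP-SGD) [2] samples each record with probability $q$, sums the clipped gradients, and adds Gaussian noise with multiplier $\sigma$. Its standard analysis treats a round as the Subsampled Gaussian Mechanism (SGM).

**Normalization and dimension.** Wang et al. [1] point out that implementations go on to divide the noisy sum by a private number. In their Batch-Averaged SGM (ASGM), that number is the realized batch size. The division changes the variance of all $n$ output coordinates, and the guarantees they derive weaken as $n$ grows.

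**Weighted batches.** ASGM counts every record once, but many training objectives do not. A token-averaged loss weights a document by its length, and federated averaging weights a user by their number of examples [3]. The corresponding form of ASGM divides by the total weight of the batch. We call it the *Weight-Averaged SGM (WASGM)*. We know of no earlier analysis of it.

An adversary can estimate the divisor to relative precision $1/\sqrt{2n}$. A record makes up about $1/m$ of the divisor, where $m$ is the expected batch size. The relevant signal-to-noise ratio is therefore
$$\lambda=\sqrt{2n}/m .$$
Sampling also makes the divisor fluctuate by about $\sqrt m$ records, which might seem to hide any one of them. However, if all the other records have weight $2/3$, sampling only moves the divisor along a lattice. A record of weight $1$ moves it halfway between two lattice points. We show that this example is exactly the worst case.

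**Our contributions.** We work in the $f$-DP framework and obtain three results.

**The exact privacy limit.** As $m\to\infty$, the worst-case trade-off function of $T$ adaptive rounds is, up to $o(1)$,
$$\bigl[(1-q)\,\mathrm{ID}+q\,(G_{2/\sigma}\otimes\Theta_\lambda)\bigr]^{\otimes T}.$$
Here $\Theta_\lambda$ describes testing $0$ against $1/2$ on $\mathbb R/\mathbb Z$ under Gaussian noise of standard deviation $1/\lambda$. The guarantee covers arbitrary gradients and weights in $[a,1]$, and it is attained whenever $a\le 2/3$ (Theorem 6).

**An attack with finite parameters.** Any two distinct weights lead to a complete loss of protection in high dimension, for every $\sigma$ (Theorem 9). For $n=10^9$, $m=256$, $q=10^{-3}$ and $T=10^4$, our test has false positive rate below $3\cdot10^{-9}$ and false negative rate below $5\cdot10^{-5}$.

**A repair.** Multiplying the noise by a random factor $1+O(1/m)$ reduces the limiting $\chi^2$-divergence of the circular component below $10^{-16}$, whatever $n$ and $\sigma$ are (Corollary 8).

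## 2 Preliminary

### 2.1 Differential Privacy

The trade-off function $\mathcal T(P,Q)(\alpha)$ is the least Type II error of a test of $P$ against $Q$ with Type I error at most $\alpha$. We write $\mathrm{ID}(\alpha)=1-\alpha$ and $G_\mu=\mathcal T(\mathcal N(0,1),\mathcal N(\mu,1))$. The operation $\otimes$ corresponds to taking product distributions. For $\gamma\ge0$, the hockey-stick divergence is
$$H_\gamma(P,Q)=\sup_E\,[Q(E)-\gamma P(E)].$$
We use the following standard facts [4, 5].

**Property 1.** $\mathcal T(P,Q)\ge\mathcal T(P',Q')$ if and only if $H_\gamma(P,Q)\le H_\gamma(P',Q')$ for all $\gamma\ge0$. The divergence $H_\gamma$ is jointly convex, continuous in total variation (TV), and nonincreasing under post-processing.

**Property 2.** Suppose a first observation has trade-off function at least $f$, and conditionally on each of its values a second has trade-off function at least $g$. Then together they have trade-off function at least $f\otimes g$. Also, $G_\mu\otimes G_\nu=G_{\sqrt{\mu^2+\nu^2}}$.

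**Property 3.** $\mathcal T(P,(1-q)P+qQ)=(1-q)\mathrm{ID}+q\,\mathcal T(P,Q)$.

### 2.2 The Weight-Averaged Mechanism

Fix $a\in(0,1]$. Record $i$ supplies a weight $w_i\in[a,1]$ and a clipped gradient $g_i\in\mathbb R^n$ with $\|g_i\|\le1$. Both may depend on the record and on the outputs of earlier rounds. For a batch $B$, put
$$S_B=\sum_{i\in B}w_ig_i,\qquad W_B=\sum_{i\in B}w_i .$$
As in [1], an empty batch has divisor $W_\emptyset=1$.

**Definition (WASGM).** Include each record in $B$ independently with probability $q$, and output
$$Y=\frac{S_B+\sigma e^{\zeta Z_0}Z}{W_B},\qquad Z\sim\mathcal N(0,I_n),\quad Z_0\sim\mathcal N(0,1).$$
All randomness is independent and drawn afresh in each round.

The plain mechanism has $\zeta=0$, and it equals ASGM when all weights are $1$. The public *jitter* $\zeta\ge0$ is used only for the repair. We write $\mathcal M^T(D)$ for the law of all $T$ outputs on dataset $D$.

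### 2.3 The Wrapped Gaussian

Let $\theta_\lambda$ be the density of $\mathcal N(0,\lambda^{-2})$ modulo $1$:
$$\theta_\lambda(x)=\frac{\lambda}{\sqrt{2\pi}}\sum_{k\in\mathbb Z}e^{-\lambda^2(x+k)^2/2}=1+2\sum_{k\ge1}e^{-2\pi^2k^2/\lambda^2}\cos2\pi kx .$$
Set $\theta_0=1$, and define
$$\Theta_\lambda=\mathcal T\bigl(\theta_\lambda,\theta_\lambda(\cdot-\tfrac12)\bigr),\qquad \vartheta(\lambda)=\int_0^1\frac{\theta_\lambda(x-\frac12)^2}{\theta_\lambda(x)}\,dx .$$
The $\chi^2$-divergence of this pair is $\vartheta(\lambda)-1$.

## 3 Privacy Analysis of WASGM

**Analytical setting.** The dataset $D$ holds records $1,\dots,N$, which we call *bystanders*. Its neighbor $D'$ also holds the *target*, record $0$. We treat the ordered pair $(D,D')$, since the opposite order gives the inverse trade-off function. Put $m=Nq$ and $\Delta=2/\sigma$.

Limits are taken with $\sigma$ and $a$ fixed and with
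$$m\to\infty,\qquad q\le\tfrac12,\qquad q^2T=O(1),\qquad \log T=o(m).\tag{1}$$
If $q^2T\to\infty$, even SGM offers no privacy in the limit. We assume that either $\zeta=0$, in which case we put $c=0$, or $m\zeta\to c\in(0,\infty)$. Finally, we assume
$$\Bigl(\frac{m^2}{2n}+c^2\Bigr)^{-1/2}\longrightarrow\lambda\in[0,\infty).\tag{2}$$

Let $h(\gamma)$ be the hockey-stick divergence associated with $G_\Delta\otimes\Theta_\lambda$. Within one round, define
$$\bar w=\frac1N\sum_{i=1}^Nw_i,\qquad \bar g=\frac1{N\bar w}\sum_{i=1}^Nw_ig_i,\qquad u_i=w_i\Bigl(\frac{g_i-\bar g}{\sigma},\frac{\lambda}{\bar w}\Bigr)\in\mathbb R^{n+1}\quad(0\le i\le N).\tag{3}$$
The two parts of $u_i$ measure the effect of record $i$ on the mean and on the scale of the output.

For arbitrary vectors $u_0,\dots,u_J$, define
$$\Phi_\gamma(u_0;u_1,\dots,u_J)=H_\gamma\Bigl(\sum_{i=1}^J\xi_iu_i+Z,\ \ u_0+\sum_{i=1}^J\xi_iu_i+Z\Bigr).$$
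Here the $\xi_i$ are independent fair bits, $Z$ is a standard Gaussian vector, and random variables stand for their laws.

**Use of the theoretical results.** Lemmas 1 and 2 compare wrapped Gaussians. Lemma 3 finds bystanders that can hide the target, and Lemma 4 bounds what they leave visible. Lemma 5 relates $\Phi_\gamma$ to the mechanism. The proofs are in Appendices A.1–A.5.

**Lemma 1.** For every $s\in\mathbb R$, $\mathcal T(\theta_\lambda,\theta_\lambda(\cdot-s))\ge\Theta_\lambda$. Moreover, $\Theta_\lambda$ is nonincreasing in $\lambda$.

**Lemma 2.** For all $\lambda,\beta\ge0$, $\ \Theta_{\sqrt{\lambda^2+\beta^2}}\ge\Theta_\lambda\otimes G_{\beta/2}$.

Call a vector $u$ *$\eta$-good* for $u_0$ if some $s\in[a,1/a]$ satisfies
$$\|u_0-su\|\le\Delta\qquad\text{and}\qquad\|u_0-su\|^2+\|u\|^2\le\Delta^2+\lambda^2+\eta.\tag{4}$$

**Lemma 3.** For every $\eta>0$, a fraction at least $a\eta/(a\eta+\Delta^2+\lambda^2)$ of the vectors $u_1,\dots,u_N$ in (3) are $\eta$-good for $u_0$.

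**Lemma 4.** For all $\gamma\ge0$ and $\eta>0$, there is an integer $J$ with the following property. In any dimension, if $u_1,\dots,u_J$ are $(1/J)$-good for $u_0$, then
$$\Phi_\gamma(u_0;u_1,\dots,u_J)\le h(\gamma)+\eta .$$

**Lemma 5.** Fix $J$ and $\gamma$. Let $I$ and $B_0$ be disjoint sets of bystanders with $|I|=J$ and
$$|W_{B_0}-m\bar w|\le m^{2/3},\qquad\|S_{B_0}-m\bar w\bar g\|\le m^{2/3}.\tag{5}$$
Form a batch from $B_0$ and a uniformly random subset of $I$. The divergence $H_\gamma$ between the outputs without and with the target is $\Phi_\gamma(u_0;(u_i)_{i\in I})+o(1)$. The error is uniform over weights, gradients, $I$ and $B_0$.

### 3.1 Analysis Roadmap

**Step 1: Keep a few bystanders hidden.** We give the adversary the inclusion bits of all but $J$ good bystanders. The remaining testing problem is approximately a mixture of Gaussian shifts.

**Step 2: Pass to a circle.** By compactness, many of the hidden vectors consist of a common part $u$ and mutually orthogonal remainders. Their inclusion bits then hide integer multiples of $u$, leaving a Gaussian shift modulo $\mathbb Zu$. Unequal gradients can make $\|u\|$ larger than $\lambda$. Condition (4) and Lemma 2 show that a smaller Gaussian component always compensates for this.

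**Step 3: Compose.** The number of rounds may grow like $q^{-2}$, so adding up per-round TV errors is not enough. We prove $L^2$ convergence of likelihood ratios, which makes the total error $o(1)$.

### 3.2 Privacy Guarantee of WASGM

**Theorem 6.** Assume (1) and (2), and let
$$f_\lambda=(1-q)\,\mathrm{ID}+q\,(G_{2/\sigma}\otimes\Theta_\lambda).$$

1. Uniformly over $\alpha\in[0,1]$, neighboring datasets, and adaptive choices of weights and gradients,
$$\mathcal T(\mathcal M^T(D),\mathcal M^T(D'))(\alpha)\ge f_\lambda^{\otimes T}(\alpha)-o(1).$$
2. Suppose $a\le2/3$. In every round, let each bystander have $(w_i,g_i)=(2/3,-e_1)$ and let the target have $(w_0,g_0)=(1,e_1)$, where $e_1$ is the first coordinate vector. Then
$$\sup_\alpha\bigl|\mathcal T(\mathcal M^T(D),\mathcal M^T(D'))(\alpha)-f_\lambda^{\otimes T}(\alpha)\bigr|\to0 .$$

The proof is in Appendix A.6. One nonadaptive pair is thus asymptotically worst at all false positive rates. Allowing any fixed weight ratio beyond $3:2$ causes no further leakage in the limit.

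### 3.3 Comparison with SGM

When $q\to0$ and $q\sqrt T\to\nu>0$, the SGM guarantee tends to $G_{\mu_{\rm SGM}}$ with $\mu_{\rm SGM}^2=\nu^2(e^{1/\sigma^2}-1)$ [6].

**Corollary 7.** In the same limit, $f_\lambda^{\otimes T}\to G_\mu$, where
$$\mu^2=\nu^2\bigl(e^{4/\sigma^2}\vartheta(\lambda)-1\bigr).$$
Furthermore,
$$\vartheta(\lambda)-1\sim8e^{-4\pi^2/\lambda^2}\quad(\lambda\to0),\qquad\quad\vartheta(\lambda)\sim\sqrt{\frac\pi2}\,\frac{e^{\lambda^2/8}}{\lambda}\quad(\lambda\to\infty).$$

The proof is in Appendix A.7. The table gives rounded limiting values for the plain mechanism with $\sigma=10$. Its first and last rows correspond to the two model sizes in [1], $26{,}010$ and $1{,}485{,}217$, at $m=300$.

| $n/m^2$ | $\vartheta(\lambda)-1$ | $\mu/\mu_{\rm SGM}$ |
|---|---|---|
| 0.29 | $2\cdot10^{-29}$ | 2.0 |
| 1 | $2\cdot10^{-8}$ | 2.0 |
| 4 | 0.059 | 3.2 |
| 16.5 | 11 | 34 |

The method of [1], which reveals the batch to the adversary, cannot give these values. Even if only the bystanders' bits are revealed, the pair in Theorem 6 becomes a Gaussian shift of squared length $\Delta^2+9\lambda^2/4$ (Lemma 5 with $J=0$). This replaces $\vartheta(\lambda)$ by $e^{9\lambda^2/4}$. At $n=m^2$ that factor is about $90$, whereas $\vartheta(\lambda)\approx1+2\cdot10^{-8}$.

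### 3.4 Takeaways

Additional noise cannot remove the leak, because $\mu^2\ge\nu^2(\vartheta(\lambda)-1)$ for every $\sigma$. For the plain mechanism, the factors $e^{4/\sigma^2}$ and $\vartheta(\lambda)$ are equal at a critical ratio satisfying
$$n/m^2\sim\pi^2/\log\sigma\qquad(\sigma\to\infty).$$

A small amount of randomness in the noise *level* does suppress the leak.

**Corollary 8.** Assume (1) and $m\zeta\to1$. Then part 1 of Theorem 6 holds with $f_1$ in place of $f_\lambda$, uniformly over all dimensions $n$. Moreover, $\vartheta(1)-1<10^{-16}$.

The proof is in Appendix A.7. This jitter leaves the conditional mean $S_B/W_B$ unchanged and multiplies the noise variance by $e^{2\zeta^2}=1+O(m^{-2})$. The sensitivity factor $2$ remains. Dividing by a public constant instead recovers SGM, but no longer computes the weighted batch average.

## 4 WASGM Auditing

The leak can be exhibited without enumerating batches or taking limits.

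**Distinguisher design.** Let $\zeta=0$ and let all gradients be zero. Give the bystanders weight $1$ and the target weight $w\in[a,1)$, and put $s=\min(w,1-w)$. In each round, compute
$$\widehat W=\sigma\sqrt n/\|Y\|,$$
and flag the round if $\widehat W$ is at distance at least $s/2$ from $\mathbb Z$. This takes $O(n)$ time per round.

**Theorem 9.** For any $N,n,T,q,\sigma$ and any integer $k\ge1$, let
$$\delta=T\Bigl(\Pr[\mathrm{Bin}(N,q)>k]+2\exp\Bigl(-\frac{ns^2}{32(k+1)^2}\Bigr)\Bigr).$$
Under either dataset, with probability at least $1-\delta$, the flagged rounds are exactly those that contain the target. The trade-off function $F$ of this pair satisfies
$$F\ge(1-q)^T\,\mathrm{ID},\qquad F(\alpha+\delta)\le(1-q)^T(1-\alpha)+\delta\quad(0\le\alpha\le1-\delta).$$

The proof is in Appendix A.8. Taking $k=N$ and $n\to\infty$ gives $F\to(1-q)^T\mathrm{ID}$ on $(0,1]$. The target is then protected only if it is never sampled. The numerical example in Section 1 takes $w=1/2$ and $k=2m$, and uses $\Pr[\mathrm{Bin}(N,q)>2m]\le e^{-m/3}$.

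## 5 Related Work

**Normalized DP-SGD.** The observation that a private divisor leaks through the variance, increasingly with dimension, is due to Wang et al. [1]. They credit Lebeda et al. [7] with first raising the normalization issue. The divisors in [1] are functions of the dataset size or the batch size. McMahan et al. [3] study weighted averages with a realized denominator, but they add noise of a fixed scale after dividing. Our attack does not apply to that design.

**Observable batch sizes.** A fixed or known batch size is known to double the sensitivity [7, 9], which explains our component $G_{2/\sigma}$. Feldman, McMillan and Talwar [8] restore unit sensitivity by masking the count with dummy records. These works concern integer counts, for which the target and a bystander contribute equally. The component $\Theta_\lambda$ arises when their contributions differ.

**Lattices and hiding among other records.** The rapid flattening of a Gaussian modulo a lattice is the smoothing phenomenon of Micciancio and Regev [10]. Mironov [11] broke privacy using a different arithmetic structure, the gaps in floating-point outputs. The use of other records' randomness as noise appears in noiseless privacy [12] and in amplification by shuffling [13]. Lemma 5 is an instance of local asymptotic normality, and Appendix A.6 uses the tight dominating pair of Zhu, Dong and Wang [5].

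## 6 Conclusion and Limitations

We determined the large-batch privacy of DP-SGD normalized by the weight of its batch. The dimension enters through a single wrapped Gaussian, and the transition from negligible to severe leakage occurs when $n$ is of order $m^2$.

**No convergence rate.** Lemma 4 uses compactness, so Theorem 6 and its corollaries are not an accountant for a given finite batch size. Theorem 9 does hold for finite parameters.

**Nearly equal weights.** For $a>2/3$, the guarantee of Theorem 6 holds, but we do not determine the exact limit.

**Scope.** The adversary sees every update, as in [1]. We ran no experiments and make no claim that a particular library implements WASGM.

## Appendix A: Proofs

Throughout, $\xi_0\in\{0,1\}$ indicates the hypothesis, that is, whether the target is included.

### A.1 Proof of Lemma 1

The case $\lambda=0$ is trivial. Otherwise, with $p=e^{-2\pi^2/\lambda^2}$, Jacobi's triple product gives
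$$\theta_\lambda(x)=\prod_{k\ge1}(1-p^{2k})\bigl(1+2p^{2k-1}\cos2\pi x+p^{4k-2}\bigr).$$
Hence $\theta_\lambda$ is even and decreasing on $[0,\frac12]$.

Given a measurable set $E$, let $E^*$ be the arc of the same length centered at $\frac12$. Then
$$\int_{E^*}\theta_\lambda\le\int_E\theta_\lambda,\qquad\int_{E^*}\theta_\lambda(\cdot-\tfrac12)\ge\int_E\theta_\lambda(\cdot-s).$$
So the shift $\frac12$ maximizes every $H_\gamma$. Decreasing $\lambda$ amounts to adding independent noise modulo $1$, which is post-processing. ∎

### A.2 Proof of Lemma 2

The case $\beta=0$ is trivial. The case $\lambda=0$ holds because reduction modulo $1$ is post-processing. Otherwise, take independent standard normals $Z,Z'$ and define
$$E=Z/\lambda,\qquad X=\xi_0/2+E \bmod 1,\qquad X'=E-Z'/\beta .$$
Modulo $1$,
$$X-\frac{\beta^2}{\lambda^2+\beta^2}X'=\frac{\xi_0}2+\frac{\lambda Z+\beta Z'}{\lambda^2+\beta^2}.$$
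This function of $(X,X')$ has trade-off function $\Theta_{\sqrt{\lambda^2+\beta^2}}$, and $X$ alone has trade-off function $\Theta_\lambda$. By Property 2, it suffices to show that $X'$ given $X=x$ has trade-off function at least $G_{\beta/2}$.

Let $E_j$ have the law of $E$ given $X=x$ when $\xi_0=j$. It is supported on $x-j/2+\mathbb Z$, with mass at $y$ proportional to $e^{-\lambda^2y^2/2}$. The variables $E_0\pm\frac12$ have the same support as $E_1$. Their likelihood ratios with respect to $E_1$ are proportional to $e^{\pm\lambda^2y/2}$, which are monotone in $y$. Therefore, in stochastic order,
$$E_0-\tfrac12\le E_1\le E_0+\tfrac12 .$$
The quantile coupling thus has $|E_0-E_1|\le\frac12$. Given the coupled pair, $X'$ is a Gaussian of standard deviation $1/\beta$ whose mean differs by at most $\frac12$ between the hypotheses. Joint convexity completes the proof. ∎

### A.3 Proof of Lemma 3

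Take $s_i=w_0/w_i$. Then $u_0-s_iu_i=(w_0(g_0-g_i)/\sigma,\,0)$. By the parallelogram law,
$$\|u_0-s_iu_i\|^2\le\Delta^2-\|g_0+g_i\|^2/\sigma^2 .$$
This gives the first condition in (4) for every $i$.

Let $\varepsilon_i=\|u_0-s_iu_i\|^2+\|u_i\|^2-\Delta^2-\lambda^2$. Since $1/w_i\ge w_i$,
$$\sum_{i=1}^N\frac{\varepsilon_i}{w_i}\le\frac1{\sigma^2}\sum_{i=1}^Nw_i\bigl(\|g_i-\bar g\|^2-\|g_i+g_0\|^2\bigr)+\lambda^2\Bigl(\frac N{\bar w}-\sum_{i=1}^N\frac1{w_i}\Bigr).$$
The first term is nonpositive because $\bar g$ minimizes $x\mapsto\sum_iw_i\|g_i-x\|^2$. The second is nonpositive by the inequality between arithmetic and harmonic means.

Always $\varepsilon_i\ge-(\Delta^2+\lambda^2)$. If $p$ is the fraction of indices with $\varepsilon_i\le\eta$, it follows that
$$(1-p)\eta-p(\Delta^2+\lambda^2)/a\le0 .$$
Rearranging proves the lemma. ∎

### A.4 Proof of Lemma 4

The quantity $\Phi_\gamma$ depends only on the Gram matrix of its arguments. It is continuous in that matrix, as one sees by using the columns of its square root as the vectors. Deleting some $u_i$ with $i\ge1$ cannot decrease $\Phi_\gamma$, because adding $\xi_iu_i$ is post-processing.

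**Step 1: Extract a common part.** Suppose the claim fails for every $J$. By (4), all vectors in the counterexamples are uniformly bounded. Along a diagonal subsequence, all their inner products and all the scalars $s_i$ from (4) converge. This gives vectors $u_0,u_1,u_2,\dots$ in a Hilbert space such that each $u_i$ with $i\ge1$ is $0$-good for $u_0$, and
$$\Phi_\gamma(u_0;(u_i)_{i\in I})\ge h(\gamma)+\eta\quad\text{for every finite }I\subset\{1,2,\dots\}.$$

Pass to a subsequence along which $u_i\to u$ weakly, $s_i\to s$, and $\|u_i-u\|\to\rho$. Norms are weakly lower semicontinuous, so $u$ and $s$ satisfy (4) with zero slack.

By choosing $J$ indices successively large enough, we can make the corresponding differences $u_i-u$ arbitrarily close to orthogonal to $u$, to $u_0$, and to each other. By continuity, for every $J$,
$$\Phi_\gamma(u_0;u+\rho e_1,\dots,u+\rho e_J)\ge h(\gamma)+\eta,\tag{6}$$
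where the $e_j$ are orthonormal and orthogonal to $u$ and $u_0$.

**Step 2: The count stays hidden.** The observation in (6) consists of $V=(\rho\xi_j+Z_j)_{j\le J}$ and $Ku+\xi_0u_0+Z$. Here $K=\sum_{j=1}^J\xi_j$, and all the Gaussian noises are independent.

Given $V$, the bits $\xi_j$ are independent. Their success probabilities $p_j$ are i.i.d. and lie in $(0,1)$, so $v_J=\sum_jp_j(1-p_j)\to\infty$ almost surely. A sum of independent bits is unimodal. Hence the conditional TV distance between $K$ and $K+1$ equals $\max_k\Pr[K=k\mid V]$. By Fourier inversion,
$$\max_k\Pr[K=k\mid V]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v_J(1-\cos t)}\,dt\longrightarrow0 .$$

Fix $L$, and let $U$ be independent and uniform on $\{1,\dots,L\}$. Replacing $K$ by $K+U$ changes both laws by $o(1)$ in TV as $J\to\infty$. After this replacement, the observation is a post-processing of $Uu+\xi_0u_0+Z$: draw $(V,K)$ independently and add $Ku$. Thus, for every $L$,
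$$H_\gamma(Uu+Z,\ u_0+Uu+Z)\ge h(\gamma)+\eta.\tag{7}$$

**Step 3: Reduce modulo $u$.** If $u=0$, the pair in (7) is a Gaussian shift of length $\|u_0\|\le\Delta$, which contradicts (7).

Otherwise write $u_0=s'u+v$ with $v\perp u$, so that $\|v\|\le\|u_0-su\|$. The component of the observation orthogonal to $u$ has trade-off function $G_{\|v\|}$. The coefficient of $u$ is independent of that component and has the law of $U+\xi_0s'+\mathcal N(0,\|u\|^{-2})$.

On $[0,L]$, the density of this coefficient is at most $\theta_{\|u\|}(x-\xi_0s')/L$, and its mass there tends to $1$ as $L\to\infty$. It is therefore within $o(1)$ in TV of that periodic density on $[0,L]$, for which $x\bmod1$ is sufficient. By Lemma 1, the limit of the left side of (7) is at most the divergence $H_\gamma$ associated with $G_{\|v\|}\otimes\Theta_{\|u\|}$.

Put $\beta^2=\max(\|u\|^2-\lambda^2,0)$. The two conditions in (4) give $\|v\|^2+\beta^2\le\Delta^2$. By Lemmas 1 and 2,
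$$G_{\|v\|}\otimes\Theta_{\|u\|}\ \ge\ G_{\sqrt{\|v\|^2+\beta^2/4}}\otimes\Theta_\lambda\ \ge\ G_\Delta\otimes\Theta_\lambda .$$
So the limit in (7) is at most $h(\gamma)$, a contradiction. ∎

### A.5 Proof of Lemma 5

It suffices to treat an arbitrary sequence of admissible configurations. Write $S=S_{B_0}$ and $W=W_{B_0}$. By (5), $W/(m\bar w)\to1$ and $\|S/W-\bar g\|\to0$.

Put $b_i=w_i(g_i-S/W)/\sigma$. Fix the bits $\xi_i$ for $i\in I\cup\{0\}$, and set
$$x=\sum_i\xi_iw_i,\qquad b=\sum_i\xi_ib_i,\qquad r=\frac W{W+x}.$$
Both $x$ and $\|b\|$ are bounded. An invertible transformation that does not depend on the bits gives
$$X:=(WY-S)/\sigma=r\,(b+e^{\zeta Z_0}Z).\tag{8}$$
For each fixed $Z_0$, both $r$ and $re^{\zeta Z_0}$ are $1+O(1/m)$.

**Case $\lambda=0$.** Here $n=o(m^2)$. Given $Z_0$, the Kullback–Leibler divergence of $X$ from $\mathcal N(b,I_n)$ is $O(n/m^2)$. By Pinsker's inequality and dominated convergence over $Z_0$, the law of $X$ is within $o(1)$ of $\mathcal N(b,I_n)$ in TV.

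**Case $\lambda>0$.** Here $n\to\infty$. Split $X$ into its projection $X_\parallel$ on the span of the $b_i$, of dimension $k\le J+1$, and the remainder $X_\perp$. The direction of $X_\perp$ is uniform and independent of $(X_\parallel,\|X_\perp\|)$. So $(X_\parallel,R)$ is sufficient, where
$$R=-\lambda m\log\frac{\|X_\perp\|}{\sqrt{n-k}}=\lambda m\log\Bigl(1+\frac xW\Bigr)-\lambda m\zeta Z_0-\lambda m\log\frac{\|Z_\perp\|}{\sqrt{n-k}} .$$

The first term is $\lambda x/\bar w+o(1)$. The variable $\sqrt{2n}\log(\|Z_\perp\|/\sqrt{n-k})$ tends to $\mathcal N(0,1)$ in TV, by Stirling's formula for its density and Scheffé's lemma. By (2), $\lambda^2(m^2\zeta^2+m^2/(2n))\to1$. Hence $R$ is within $o(1)$ of $\mathcal N(\lambda x/\bar w,1)$ in TV.

Given $(Z_0,Z_\perp)$, the law of $X_\parallel$ is within $o(1)$ of $\mathcal N(b,I_k)$, with an error that does not depend on $Z_\perp$. By dominated convergence over $Z_0$, the pair $(X_\parallel,R)$ is within $o(1)$ of the product of these two Gaussian laws.

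In both cases the experiment is, up to $o(1)$ in TV, a standard Gaussian shifted by $\sum_i\xi_i(b_i,\lambda w_i/\bar w)$. These vectors differ from the $u_i$ by $o(1)$. Averaging over the bits in $I$ and using the uniform continuity of $\Phi_\gamma$ on bounded Gram matrices completes the proof. ∎

### A.6 Proof of Theorem 6

Fix a round and the preceding outputs. Let $P$ be the output law under $D$, and let $Q$ be the output law with the target forced into the batch. The output law under $D'$ is then $(1-q)P+qQ$.

**Step 1: One-round upper bound.** We show that, for each $\gamma$,
$$\limsup_{m\to\infty}\ \sup_{(w_i,g_i)}H_\gamma(P,Q)\le h(\gamma).\tag{9}$$

Fix $\eta>0$ and take $J$ from Lemma 4. Sample the bystander batch $B$ in two stages. First put each bystander in a set $A$ with probability $2q$. Then keep each member of $A$ with probability $\frac12$.

By Lemma 3, the number of $(1/J)$-good bystanders in $A$ is binomial with mean $\Omega(m)$. With probability $1-o(1)$ there are at least $J$ of them. Let $I$ be the first $J$, and let $B_0=B\setminus I$. Given $(A,B_0)$, the set $B\cap I$ is a uniformly random subset of $I$.

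We have $\mathbb E|W_B-m\bar w|^2=O(m)$ and $\mathbb E\|S_B-m\bar w\bar g\|^2\le m$. Removing at most $J$ records changes these sums by $O(1)$, so (5) holds with probability $1-o(1)$. Joint convexity and Lemmas 5 and 4 now give $H_\gamma(P,Q)\le h(\gamma)+\eta+o(1)$ uniformly. This proves (9).

**Step 2: The extremal pair.** For the pair in part 2, let $K\sim\mathrm{Bin}(N,q)$ count the sampled bystanders. Then $K/m\to1$ in probability. When $K>0$, the divisor is $W=2K/3+\xi_0$ and
$$Y+e_1=(2\xi_0e_1+\sigma e^{\zeta Z_0}Z)/W .$$
Hence
$$\frac{2m}{3\sigma}(Y_1+1)=\Delta\xi_0+Z_1+o_P(1).$$

If $\lambda>0$, we also use the last $n-1$ coordinates $Y_\perp$. Put $E=-\zeta Z_0-\log(\|Z_\perp\|/\sqrt{n-1})$. This is independent of $Z_1$, and $mE$ tends in law to $\mathcal N(0,\lambda^{-2})$. Therefore
$$\frac{3\sigma\sqrt{n-1}}{2\|Y_\perp\|}=\Bigl(K+\frac{3\xi_0}2\Bigr)e^E=K+\frac{3\xi_0}2+mE+o_P(1).$$

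Reduce this second statistic modulo $1$. Under the two hypotheses, the statistics converge jointly in law to the pair defining $G_\Delta\otimes\Theta_\lambda$. For $\lambda=0$ the first statistic suffices, since $\Theta_0=\mathrm{ID}$.

The divergence $H_\gamma$ is a supremum over continuous tests, so it is lower semicontinuous under convergence in law. Together with (9), this gives $H_\gamma(P,Q)\to h(\gamma)$ for this pair.

**Step 3: Uniform third moments.** We modify $P$ and $Q$ by $e^{-\Omega(m)}$ in TV so that, for a constant $C$ and all configurations,
$$\mathbb E_P(dQ/dP)^3\le C.\tag{10}$$

Condition the bystander batch on $|B|\ge m/2$, which fails with probability at most $e^{-m/8}$. The left side of (10) is jointly convex, so we may fix $B$. Apply (8) with $B_0=B$ and $I=\emptyset$. The two laws become those of
$$e^{\zeta Z_0}Z\quad\text{and}\quad r(b+e^{\zeta Z_0}Z),\qquad\text{where }\|b\|\le\Delta,\quad 0\le-\log r\le\frac2{am}.$$

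If $\zeta=0$, put $y=1-r^2\le4/(am)$. A Gaussian integral shows that the third moment equals
$$[r^4(3-2r^2)]^{-n/2}\exp\Bigl(\frac{3r^2\|b\|^2}{3-2r^2}\Bigr)\le(1-3y^2)^{-n/2}e^{3\Delta^2}.$$
This is bounded, because (2) gives $n=O(m^2)$.

If $c>0$, write the observation as $\xi_0rb+e^{\zeta Z_0'}Z$, where $Z_0'=Z_0+\xi_0(\log r)/\zeta$. The shift of $Z_0'$ is at most $2/(am\zeta)=O(1)$. Replace $e^{\zeta Z_0'}$ by $\max(e^{\zeta Z_0'},\frac12)$, which changes each law by $e^{-\Omega(m^2)}$. Revealing $Z_0'$ can only increase the third moment, and a Gaussian shift of length $t$ has third moment $e^{3t^2}$. The third moment is therefore at most $\exp\bigl(12/(am\zeta)^2+12\Delta^2\bigr)$.

This proves (10). Steps 1 and 2 remain valid for the modified pairs.

**Step 4: Convergence in $L^2$.** Let $L$ be the likelihood ratio, under the null, of the pair defining $G_\Delta\otimes\Theta_\lambda$. It has a finite third moment, since $\theta_\lambda$ is bounded above and away from zero. Enlarge $C$ to bound this moment too.

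For part 1, let $h_m$ be the pointwise supremum of $h$ and of the curves $\gamma\mapsto H_\gamma$ of all modified pairs. For part 2, let $h_m$ be the curve of the modified extremal pair. In both cases $h_m\to h$ pointwise. Also, $h_m$ is convex and nonincreasing, and
$$(1-\gamma)_+\le h_m(\gamma)\le\min(1,C/\gamma^2).$$
The negative of its right derivative is therefore the survival function of a variable $L_m\ge0$ with $\mathbb E(L_m-\gamma)_+=h_m(\gamma)$. In particular, $\mathbb EL_m=1$.

Pointwise convergence of convex functions implies convergence of their derivatives wherever the limit is differentiable. So $L_m\to L$ in law. By dominated convergence,
$$\mathbb EL_m^2=2\int_0^\infty h_m\ \longrightarrow\ 2\int_0^\infty h=\mathbb EL^2 .$$
Realize $L_m$ and $L$ on $[0,1]$ by their quantile functions. They converge almost everywhere and their $L^2$ norms converge. Hence $\eta_m:=\|L_m-L\|_2\to0$.

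**Step 5: Composition.** Put $p_m=1-q+qL_m$ and $p=1-q+qL$. Let $f^{(m)}$ be the trade-off function of the uniform density on $[0,1]$ against $p_m$. The corresponding function for $p$ is $f_\lambda$.

By Properties 1–3, $T$ modified rounds have trade-off function at least $(f^{(m)})^{\otimes T}$ in part 1, and exactly $(f^{(m)})^{\otimes T}$ in part 2.

Since $p_m,p\ge\frac12$, we have $\int(\sqrt{p_m}-\sqrt p)^2\le q^2\eta_m^2$. Squared Hellinger distance is subadditive over products, so
$$\sup_\alpha\bigl|(f^{(m)})^{\otimes T}(\alpha)-f_\lambda^{\otimes T}(\alpha)\bigr|\le\mathrm{TV}(p_m^{\otimes T},p^{\otimes T})\le q\sqrt T\,\eta_m\to0 .$$

Undoing the modifications of Step 3 changes each error probability of any test by at most $\varepsilon=Te^{-\Omega(m)}=o(1)$. The resulting shift in $\alpha$ is harmless. By convexity and Cauchy–Schwarz,
$$f_\lambda^{\otimes T}(\alpha)-f_\lambda^{\otimes T}(\alpha+\varepsilon)\le1-f_\lambda^{\otimes T}(\varepsilon)\le\sqrt{\varepsilon\,(1+q^2\operatorname{Var}L)^T}\to0 .$$
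Both parts follow. ∎

### A.7 Proofs of Corollaries 7 and 8

**The Gaussian limit.** We use the central limit argument of [6]. The variable $L$ from Appendix A.6 has mean $1$, variance $e^{\Delta^2}\vartheta(\lambda)-1$, and a finite third moment. For $q\le\frac12$,
$$\log(1+q(L-1))=q(L-1)-\tfrac12q^2(L-1)^2+O(q^3|L-1|^3).$$
A sum of $T$ independent copies therefore tends in law to $\mathcal N(-\mu^2/2,\mu^2)$. The likelihood ratios and their limit all have mean $1$, so their quantile functions converge in $L^1$. Hence $f_\lambda^{\otimes T}\to G_\mu$ uniformly.

**Small $\lambda$.** With $p=e^{-2\pi^2/\lambda^2}$, the Fourier series gives
$$\vartheta(\lambda)-1=\int_0^1\frac{(\theta_\lambda(x-\frac12)-\theta_\lambda(x))^2}{\theta_\lambda(x)}\,dx=\int_0^1\frac{\bigl(4\sum_{k\ge1,\ k\text{ odd}}p^{k^2}\cos2\pi kx\bigr)^2}{\theta_\lambda(x)}\,dx .\tag{11}$$
Since $\theta_\lambda=1+O(p)$ uniformly, this is asymptotic to $8p^2$.

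**Large $\lambda$.** Let $\varphi$ be the standard normal density and let $|y|\le\frac12$. Keeping the two nearest lattice points gives, uniformly in $y$,
$$\theta_\lambda(\tfrac12+y)\sim2\lambda\varphi(\lambda y)\,e^{-\lambda^2/8}\cosh(\lambda^2y/2).$$
The ratio $\theta_\lambda(y)/(\lambda\varphi(\lambda y))$ is bounded, and it tends to $1$ uniformly on $|y|\le\frac14$. Substituting $t=\lambda^2y/2$ and using dominated convergence,
$$\vartheta(\lambda)=\int_{-1/2}^{1/2}\frac{\theta_\lambda(y)^2}{\theta_\lambda(\frac12+y)}\,dy\sim\frac{\varphi(0)\,e^{\lambda^2/8}}\lambda\int_{\mathbb R}\frac{dt}{\cosh t}=\sqrt{\frac\pi2}\,\frac{e^{\lambda^2/8}}\lambda .$$
This proves Corollary 7.

**Jitter.** If $c=1$, every sequence of dimensions has a subsequence satisfying (2) with some $\lambda\le1$. Lemma 1 gives $f_\lambda\ge f_1$, so Theorem 6 yields the bound uniformly in $n$. Finally, for $\lambda=1$ we have $p<2.7\cdot10^{-9}$ and $\theta_1\ge1-3p$. Equation (11) then gives $\vartheta(1)-1\le9p^2<10^{-16}$. ∎

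### A.8 Proof of Theorem 9

With zero gradients, $\widehat W=W_B\sqrt n/\|Z\|$. Put $x=s/(2(k+1))\le\frac18$. The standard chi-squared tail bound gives
$$\Pr\bigl[\,\bigl|\|Z\|^2/n-1\bigr|\ge x\,\bigr]\le2e^{-nx^2/8}.$$
Outside this event, $|\sqrt n/\|Z\|-1|<x$. If also at most $k$ bystanders are sampled, then $|\widehat W-W_B|<(k+1)x=s/2$.

Without the target, $W_B$ is an integer. With the target, it is at distance $s$ from the integers. A union bound over the rounds proves the first claim.

Now reject $D$ if any round is flagged, and otherwise reject with probability $\alpha$. This test has Type I error at most $\alpha+\delta$ and Type II error at most $(1-q)^T(1-\alpha)+\delta$.

Finally, the target is never sampled with probability $(1-q)^T$. Hence $\mathcal M^T(D')\ge(1-q)^T\mathcal M^T(D)$ as measures, which gives $F\ge(1-q)^T\mathrm{ID}$. ∎
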